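# The lower frame bound governs the generalization of an unfolding network for analysis-based Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** ADMM-DAD is an unfolding network for Compressed Sensing whose trainable parameter is a frame of $N$ vectors in $\mathbb R^n$. Its known generalization error bounds grow like the square root of the number of layers $L$, even though ADMM is nonexpansive. In this paper, we ask what the frame property contributes to generalization. We find that the upper frame bound plays essentially no role, whereas the lower frame bound $\alpha$ determines how many layers must be paid for with training samples. For a small threshold, a polynomially small $\alpha$ and $s$ samples, the worst-case generalization error is $\sqrt{Nn\min\{L,\log(1/\alpha)\}/s}$, up to a factor $\sqrt{\log(NL)}$, and up to constants if $\alpha\ge e^{-L}$. Thus depth is almost free for stable frames, while the square root of $L$ is unavoidable for general frames. To prove the lower bound, we construct frames for which ADMM runs a residual network exactly, at an exponentially shrinking scale.

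## 1. Introduction

In *Compressed Sensing* (CS), a signal $x\in\mathbb R^n$ is to be recovered from $m<n$ measurements $y=Ax+e$. *Deep unfolding* [1] turns a fixed number of iterations of a recovery algorithm into a trainable network. ADMM-DAD [2] arises in this way from the alternating direction method of multipliers (ADMM) [3]. Its $L$ layers share one learnable analysis operator $\Phi\in\mathbb R^{N\times n}$, $N>n$.

Kouni and Panagakis [4] parametrize this network by the class $\mathcal F_\beta$ of frames with upper frame bound $\beta$, and obtain a generalization error of order $\sqrt{NnL/s}$. The same growth in $L$ appears in [5], [6]. The lower frame bound is absent from the definition of $\mathcal F_\beta$. It enters [4] through a standing assumption and through constants, and its effect does not seem to have been examined.

For unfolded iterative soft thresholding (ISTA), nonexpansiveness gives bounds of order $\sqrt{\log L}$ [7], [8], [9]. Since ADMM is nonexpansive for every frame, one may suspect that $\sqrt L$ is an artifact of the proof, and that the lower frame bound is a technicality. We show that these two suspicions cannot both be right. Our contributions are the following.

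1. In Section 3.2, we estimate the size of the hypothesis class in two ways. Neither uses the upper frame bound, and the second uses no frame bound at all.
2. In Section 3.3, we prove that ADMM-DAD, started from zero and with a single threshold, can reproduce two wide layers followed by an arbitrary weight-tied residual network with small steps. Each residual step costs a factor $4$ in the lower frame bound.
3. In Sections 3.4–3.6, we deduce nearly matching lower bounds. They hold for every well-conditioned measurement matrix, and also limit the number of samples with which any learning rule can succeed.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $|v|$ for the entrywise absolute value, and $A^+$ for the pseudoinverse. The rows of $\Phi$ form a *frame* if $\Phi^\top\Phi$ is invertible. It has *frame bounds* $\alpha,\beta$ if $\alpha I\preceq\Phi^\top\Phi\preceq\beta I$. For $\lambda>0$, the maps
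$$\operatorname{clip}(w)=\max\{-\lambda,\min\{w,\lambda\}\},\qquad \mathcal S_\lambda(w)=w-\operatorname{clip}(w),\qquad r(w)=w-2\operatorname{clip}(w)$$
act entrywise. The map $r$ is 1-Lipschitz, $r(0)=0$, and
$$r(w)=|w-\lambda|-\lambda\qquad\text{for }w\ge-\lambda.\tag{1}$$
We denote by $\sigma$ the projection onto the unit ball of $\mathbb R^n$, and set $\log(1/0)=\infty$.

## 2. Background on unfolded ADMM and uniform convergence

### 2.1. Unfolding ADMM

ADMM addresses the problem $\min_x\frac12\|Ax-y\|^2+\lambda\|\Phi x\|_1$. Its penalty parameter $\rho$ is absorbed by the substitution $(A,y,\lambda)\to(A/\sqrt\rho,y/\sqrt\rho,\lambda/\rho)$, so we take $\rho=1$. With $R=A^\top A+\Phi^\top\Phi$ and $z^0=u^0=0$, the iteration is
$$\begin{aligned}x^{k+1}&=R^{-1}\big(A^\top y+\Phi^\top(z^k-u^k)\big),\\ z^{k+1}&=\mathcal S_\lambda(\Phi x^{k+1}+u^k),\\ u^{k+1}&=u^k+\Phi x^{k+1}-z^{k+1}.\end{aligned}$$
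The decoder of the $L$-layer ADMM-DAD is $h_\Phi(y)=\sigma(x^{L+1})$. The $z$-update is printed in [4] with $-u^k$. We use the sign of ADMM [3], as does the later description of the same network in [6].

Put $w^k=z^k+u^k$, $r^k=r(w^k)$, $W=\Phi R^{-1}\Phi^\top$ and $b=\Phi R^{-1}A^\top y$. Then $u^k=\operatorname{clip}(w^k)$, $z^k-u^k=r^k$ and $\Phi x^{k+1}=Wr^k+b$. Hence
$$w^{k+1}=\operatorname{clip}(w^k)+Wr^k+b=\tfrac12w^k+\big(W-\tfrac12I\big)r^k+b,\qquad w^0=0.\tag{2}$$
Since $0\preceq W\preceq I$, the right-hand side is 1-Lipschitz in $w^k$. This is the classical nonexpansiveness of ADMM [10]. By induction, $\|w^k\|\le k\|b\|$, and the iterates of two pairs $(W,b)$ and $(\bar W,\bar b)$ satisfy
$$\|w^k-\bar w^k\|\le k\|b-\bar b\|+k^2\|W-\bar W\|\,\|\bar b\|.\tag{3}$$

### 2.2. Tools

We use three known facts, in which $C$ is an absolute constant.

**(F1)** [11, Theorems 2.6.7 and 2.14.1] Consider a class of $[0,4]$-valued functions with sup-norm covering numbers $\mathcal N(\varepsilon)$ and pseudo-dimension at most $d$, where $d\ge1$. The expected uniform deviation of its $s$-sample means from the true means is at most $Cs^{-1/2}\int_0^4\sqrt{\log(2\mathcal N(\varepsilon))}\,d\varepsilon$. It is also at most $C\sqrt{d/s}$.

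**(F2)** (Warren's bound [12, Theorem 8.3]) If $f_1,\dots,f_\nu$ are polynomials of degree at most $\delta$ in $p\le\nu$ real variables, then $(1_{f_i>0})_{i\le\nu}$ takes at most $2(2e\nu\delta/p)^p$ values.

**(F3)** [13] Linear combinations of absolute values of affine functions are uniformly dense in the continuous functions on any compact subset of $\mathbb R^p$.

## 3. Generalization analysis in terms of the frame bounds

### 3.1. A hypothesis class with two frame bounds

The following assumption holds throughout.

**Assumption 1.** The $m$ singular values of $A$ lie in $[1/\kappa,\kappa]$. The data distribution $\mathcal D$ satisfies $\|x\|\le1$ and $\|y-Ax\|\le1$ almost surely.

From now on, $c,C$ denote positive constants that depend only on $\kappa$. We fix a unit vector $e_0\in\ker A$.

**Definition 3.1.** For $0\le\alpha\le1\le\beta\le\infty$, let $\mathcal F_{\alpha,\beta}$ be the set of frames $\Phi\in\mathbb R^{N\times n}$ with frame bounds $\alpha,\beta$. Let $\mathcal L(h)=\mathbb E\|h(y)-x\|^2$, and let $\hat{\mathcal L}(h)$ be the corresponding average over $s$ i.i.d. samples. The *worst-case generalization error* is
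$$\mathrm{GE}(\alpha,\beta)=\sup_{\mathcal D}\ \mathbb E\sup_{\Phi\in\mathcal F_{\alpha,\beta}}\big|\mathcal L(h_\Phi)-\hat{\mathcal L}(h_\Phi)\big|.$$

The class $\mathcal F_\beta$ of [4] is $\mathcal F_{0,\beta}$. By the *loss class* we mean the set of functions $(x,y)\mapsto\|h_\Phi(y)-x\|^2\in[0,4]$.

### 3.2. Covering numbers and sign patterns

The first estimate follows the strategy of [7], with a change of parameters that eliminates $\beta$.

**Proposition 3.2.** *For $\alpha>0$, the loss class of $\mathcal F_{\alpha,\infty}$ satisfies $\mathcal N(\varepsilon)\le\big(1+CL^2/(\alpha\varepsilon)\big)^{2Nn}$.*

*Proof.* Set $H=R^{-1/2}$ and $\Psi=\Phi H$. Then $\|H\|\le\alpha^{-1/2}$. Moreover $\Psi^\top\Psi+(AH)^\top AH=I$, so $\|\Psi\|,\|AH\|\le1$. In these parameters,
$$W=\Psi\Psi^\top,\qquad b=\Psi(AH)^\top y,\qquad x^{L+1}=H\big((AH)^\top y+\Psi^\top r^L\big).$$
In particular, $\|b\|\le C$ and $\|r^L\|\le CL$.

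Suppose that the matrices $\Psi$ and $H$ of two frames differ by at most $t$ in norm. Then $W$ and $b$ differ by at most $Ct$. By (3), $w^L$ differs by at most $CL^2t$. Hence $x^{L+1}$, and with it the loss, differs by at most $CL^2\alpha^{-1/2}t$.

The pairs $(\Psi,H)$ lie in a ball of radius $\alpha^{-1/2}$ in a normed space of dimension at most $2Nn$. By comparison of volumes, a maximal $t$-separated set of them has at most $(1+2\alpha^{-1/2}/t)^{2Nn}$ elements. Take $t=\varepsilon\sqrt\alpha/(CL^2)$. ∎

The second estimate adapts the layerwise counting of [14], [15].

**Proposition 3.3.** *The loss class of $\mathcal F_{0,\infty}$ has pseudo-dimension at most $CNnL\log(NL)$.*

*Proof.* Let $(x_i,y_i)_{i\le d}$ be pseudo-shattered at levels $t_i$, with $d\ge Nn$. Put $\Delta=\det R>0$. Then $\Delta$, $\Delta W$ and $\Delta b$ are polynomials of degree at most $2n$ in the $Nn$ entries of $\Phi$.

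We partition the set of frames successively. Suppose that on each current cell, every $\Delta^kw^k(y_i)$ is a polynomial of degree at most $2nk$. This is true for $k=1$, with a single cell. Refine each cell by the signs of the $2Nd$ entries of the vectors $\Delta^k(\pm w^k(y_i)-\lambda)$. On a new cell, $r^k$ is a fixed affine function of $w^k$, so (2) gives the hypothesis for $k+1$.

After $L$ refinements, $X_i=\Delta^{L+1}x^{L+1}(y_i)$ is a polynomial of degree at most $2n(L+1)$ on each cell. Whether the $i$th loss exceeds $t_i$ is determined by the signs of
$$\|X_i\|^2-\Delta^{2L+2},\qquad \|X_i-\Delta^{L+1}x_i\|^2-t_i\Delta^{2L+2},$$
$$\langle X_i,x_i\rangle,\qquad 4\langle X_i,x_i\rangle^2-(1+\|x_i\|^2-t_i)^2\|X_i\|^2$$
and of their negatives. We refine once more by these.

By (F2), each of the $L+1$ refinements multiplies the number of cells by at most $(CdL)^{Nn}$. Thus $2^d\le(CdL)^{Nn(L+1)}$. Since $n<N$, this yields $d\le CNnL\log(NL)$. ∎

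### 3.3. Running a residual network inside ADMM

Let $P\in\mathbb R^{N_1\times4}$, $Q\in\mathbb R^{N_2\times N_1}$, $V\in\mathbb R^{D\times N_2}$ and $M\in\mathbb R^{D\times D}$ have norms at most $1/16$, and let $g\in\mathbb R^D$ have norm at most $1$. For $\xi\in\mathbb R^4$ and an integer $K\ge0$, define
$$v^0=V\big|Q|P\xi|\big|,\qquad v^{t+1}=v^t+M|v^t|,\qquad F(\xi)=\langle g,|v^K|\rangle.\tag{4}$$
The matrix $M$ need not be symmetric, and the residual step may be expansive.

**Theorem 3.4.** *Let $\Gamma\ge1$ and $\lambda\le1$. Assume that*
$$K\le L/2-2,\qquad 3D+8\le m,\qquad N_1<n-m,\qquad N':=3N_1+3N_2+1186D\le N-n.\tag{5}$$
*Then there are an affine map $\xi\mapsto y(\xi)$, which does not depend on $Q$, and a frame $\Phi\in\mathbb R^{N\times n}$ with frame bounds $c\lambda^2L^{-4}\Gamma^{-2}4^{-K}$ and $C$, with the following property. For every $\|\xi\|\le1$, ADMM with input $y(\xi)$ satisfies*
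$$\langle x^{L+1},e_0\rangle=\Gamma F(\xi),\qquad \|y(\xi)\|+\|x^{L+1}-\Gamma F(\xi)e_0\|\le C\lambda\sqrt N.$$

The construction uses five blocks of rows. Blocks 1 and 2 rise slowly and cross the threshold once, at consecutive times. By (1), each computes one wide layer as it crosses. Block 3 stays at the threshold and holds two opposite copies of the residual state, which allows the symmetric $W$ to act as the nonsymmetric $M$. Blocks 4 and 5 supply the constant term that keeps block 3 at the threshold.

*Proof.* **Step 1: the pair $(W,b)$.** Put $\nu=32D$, $\omega=1/(4L)$ and $\eta=\omega\lambda/L$. Split $\mathbb R^{N'}$ into blocks of sizes $3N_1$, $3N_2$, $2D$, $\nu$ and $36\nu$. Let $w_i$ denote the component of $w$ in block $i$, let $\mathbf 1_i$ be the indicator vector of that block, and let $\iota_i=\mathbf 1_i/\|\mathbf 1_i\|$. Define isometric embeddings into block $i$ by
$$O_iv=\frac{(v,-v,0)}{\sqrt2},\quad E_iv=\frac{(v,v,-2v)}{\sqrt6}\quad(i=1,2),\qquad O_3v=\frac{(v,-v)}{\sqrt2},\quad E_3v=\frac{(v,v)}{\sqrt2}.$$
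For $i=1,2$, the vector $\mathbf 1_i$ and the ranges of $O_i$ and $E_i$ are mutually orthogonal. If $w_i=\lambda\mathbf 1_i+O_i\delta$ with $\|\delta\|\le\lambda$, then (1) gives
$$E_i^\top r(w)=|\delta|/\sqrt3\quad(i=1,2),\qquad r(w)_3=-\lambda\mathbf 1_3+E_3|\delta|\quad(i=3).\tag{6}$$

Let $\Pi_1,\Pi_2$ be the orthogonal projections onto
$$\mathcal V_1=\operatorname{span}(\mathbf 1_1,\mathbf 1_2)\oplus\operatorname{ran}(O_1P),\qquad \mathcal V_2=\operatorname{ran}(E_2V^\top)\oplus(\text{block }3)\oplus\operatorname{span}(\iota_4,\iota_5).$$
Since $\|Q\|\le1/2$, its singular value decomposition can be written as $Q=\sum_l\sin\vartheta_l\cos\vartheta_l\,a_la_l'^\top$. Let $\Pi_Q$ be the projection onto the span of the orthonormal vectors $\cos\vartheta_l\,E_1a'_l+\sin\vartheta_l\,O_2a_l$. It has rank at most $N_1$, and $O_2^\top\Pi_QE_1=Q$. The three projections have mutually orthogonal ranges.

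Set $k_1=L-K-2$, $k_2=k_1+1$ and $\phi_i=\lambda/(1-(1-\omega)^{k_i})$. As $L/2\le k_i\le L$, we have $4\lambda\le\phi_i\le9\lambda$. Define
$$\begin{aligned}f&=\tfrac1{4\sqrt\nu}\big(\mathbf 1_3-O_3ME_3^\top\mathbf 1_3\big),\\ Z&=O_3\big(VE_2^\top+\tfrac12ME_3^\top\big)+f(\iota_4+\iota_5)^\top,\\ W_0&=\omega\Pi_1+\tfrac12\Pi_2+Z+Z^\top,\qquad W=W_0+\Pi_Q,\\ b&=\omega(\phi_1\mathbf 1_1+\phi_2\mathbf 1_2)+\eta O_1P\xi+\lambda\mathbf 1_3+2\lambda\sqrt\nu\,(\iota_4+\iota_5).\end{aligned}$$
Here $\|f\|\le17/256$, so $\|Z\|\le\frac1{16}+\frac1{32}+\frac{17\sqrt2}{256}<\frac15$. The ranges of $Z$ and $Z^\top$ lie in $\mathcal V_2$. Therefore $W_0$ equals $\omega I$ on $\mathcal V_1$, has spectrum in $[0.1,0.9]$ on $\mathcal V_2$, and vanishes on $(\mathcal V_1\oplus\mathcal V_2)^\perp$. Its rank is at most $3D+8$, and its range contains $b$. Neither $W_0$ nor $b$ depends on $Q$.

**Step 2: realization by a frame.** Write $W_0=U\Lambda U^\top$ and $\Pi_Q=U_QU_Q^\top$, where $U,U_Q$ have orthonormal columns and $\Lambda$ is diagonal with entries in $[\omega,0.9]$. Put $\Sigma=\Lambda^{1/2}(I-\Lambda)^{-1/2}$.

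We describe $x$ by $p=Ax$ and by the coordinates $q$ of its projection onto $\ker A$, in an orthonormal basis ending with $e_0$. By Assumption 1, $\|(p,q)\|$ and $\|x\|$ are comparable. By (5), we may split $p=(p',p'')$ and $q=(q',q'',q_0)$, where $p'$ and $q'$ have $\operatorname{rank}W_0$ and $\operatorname{rank}\Pi_Q$ entries, and $q_0=\langle x,e_0\rangle$. For some $\mu\in(0,\omega]$ chosen below, define
$$\Phi_0x=U\Sigma p'+U_Qq',\qquad \Phi x=\big(\Phi_0x,\ p'',\ q'',\ \mu q_0-\langle E_3g,\Phi_0x\rangle,\ 0,\dots,0\big)\in\mathbb R^N.$$
Clearly $\|\Phi\|\le C$. Conversely, $\|p'\|\le\omega^{-1/2}\|\Phi x\|$ and $|q_0|\le2\|\Phi x\|/\mu$, while $p'',q',q''$ have norms at most $\|\Phi x\|$. So $\Phi$ has lower frame bound $c\mu^2$.

Let $y(\xi)=(y',0)$ with $y'=(\Lambda-\Lambda^2)^{-1/2}U^\top b$. Since $\|\Pi_1b\|\le C\omega\lambda\sqrt N$ and $\|\Pi_2b\|\le C\lambda\sqrt N$, we have $\|y(\xi)\|\le C\lambda\sqrt N$.

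The iterate $x^{k+1}$ minimizes $\|p-y\|^2+\|\Phi x-r^k\|^2$. If $r^k$ is supported on the first $N'$ rows, the minimizer has $p''=0$, $q''=0$ and
$$p'=(I+\Sigma^2)^{-1}(y'+\Sigma U^\top r^k),\qquad q'=U_Q^\top r^k,\qquad q_0=\mu^{-1}\langle E_3g,\Phi_0x^{k+1}\rangle.\tag{7}$$
It follows that $\Phi x^{k+1}=(Wr^k+b,0)$. By induction, the last $N-N'$ entries of $w^k$ stay zero, and the first $N'$ follow (2) with the pair of Step 1.

**Step 3: blocks 3, 4 and 5.** Consider the statement
$$w^k_3=\lambda\mathbf 1_3+O_3\delta^k,\qquad w_4^k+w_5^k=\gamma^k(\iota_4+\iota_5),\qquad \lambda\sqrt\nu\le\gamma^k\le6\lambda\sqrt\nu.\tag{8}$$
As $w^1=b$, it holds for $k=1$ with $\delta^1=0$. Suppose that it holds for some $k$, with $\|\delta^k\|\le\lambda$.

The entries of block 4 are then at least $\lambda$, and those of block 5 lie in $[0,\lambda]$. Hence
$$(\iota_4+\iota_5)^\top r^k=(\gamma^k-2\lambda\sqrt\nu)-\gamma^k=-2\lambda\sqrt\nu.$$
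By (6), $O_3^\top r^k=0$ and $|f^\top r^k|\le\lambda\sqrt\nu$. Using the definition of $f$, we obtain
$$Z^\top r^k=(f^\top r^k)(\iota_4+\iota_5),\qquad Zr^k=O_3\big(VE_2^\top r^k+\tfrac12M|\delta^k|\big)-\tfrac\lambda2\mathbf 1_3.$$
On blocks 3–5, the vector $(W-\frac12I)r^k$ coincides with $(Z+Z^\top)r^k$. Thus (2) gives (8) at time $k+1$, with $\gamma^{k+1}=\frac12\gamma^k+f^\top r^k+2\lambda\sqrt\nu$ and
$$\delta^{k+1}=\tfrac12\big(\delta^k+M|\delta^k|\big)+VE_2^\top r^k.\tag{9}$$
Moreover, $(Z+Z^\top)r^k$ vanishes on blocks 1 and 2. These blocks therefore obey the closed recursion
$$w_i^{k+1}=\operatorname{clip}(w_i^k)+\big((\omega\Pi_1+\tfrac12\Pi_2+\Pi_Q)r^k\big)_i+b_i,\qquad i=1,2,\tag{10}$$
which also holds for $k=0$.

**Step 4: the trajectory for $\xi=0$.** Call it $\bar w^k$. By induction on (9) and (10), we have $\delta^k=0$ and $\bar w_i^k=\theta_i^k\mathbf 1_i$ for $i=1,2$, where
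$$\theta_i^{k+1}=\operatorname{clip}(\theta_i^k)+\omega r(\theta_i^k)+\omega\phi_i,\qquad\theta_i^0=0.$$
Up to time $k_i$, the solution is $\theta_i^k=\phi_i(1-(1-\omega)^k)$. It increases by at least $3\omega\lambda$ per step and reaches $\lambda$ at time $k_i$. From then on, $\theta_i^{k+1}=\lambda+\omega(\theta_i^k-2\lambda+\phi_i)$, which stays in $[\lambda+3\omega\lambda,2\lambda]$.

**Step 5: general $\xi$.** By (3), $\|w^k-\bar w^k\|\le k\eta\le\omega\lambda$ for $k\le L$. Hence Step 3 applies inductively for $1\le k\le L$. Also, for $i=1,2$, the entries of $w_i^k$ lie in $[-\lambda,\lambda]$ if $k<k_i$, and exceed $\lambda$ if $k_i<k\le L$.

For $k<k_1$, we thus have $r^k=-w^k$ on blocks 1 and 2. Their state stays in $\mathcal V_1$, and (10) reads $w_i^{k+1}=(1-\omega)w_i^k+b_i$. With $\eta'=\eta(1-(1-\omega)^{k_1})/\omega\in[\eta,\omega\lambda]$, we get
$$w_1^{k_1}=\lambda\mathbf 1_1+\eta'O_1P\xi,\qquad w_2^k=\theta_2^k\mathbf 1_2\quad(k\le k_1).$$
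Now (6), (10) and $O_2^\top\Pi_QE_1=Q$ give
$$w_2^{k_2}=\lambda\mathbf 1_2+\tfrac{\eta'}{\sqrt3}O_2Q|P\xi|,\qquad VE_2^\top r^{k_2}=\tfrac{\eta'}3v^0.$$

At all other times $k\le L$, the last term of (9) vanishes. For $k<k_2$, this is because block 2 is constant. For $k>k_2$, we have $r_2^k=w_2^k-2\lambda\mathbf 1_2$, so the term equals $VE_2^\top w^k$. This is zero, because $w^0=0$ and, by (10),
$$VE_2^\top w^{k+1}=VE_2^\top\big(\operatorname{clip}(w^k)+\tfrac12r^k\big)=\tfrac12VE_2^\top w^k\qquad(0\le k\le L).$$
Since $k_2+1=L-K$, comparing (9) with (4) yields
$$\delta^{L-K+t}=\tfrac{\eta'}3\,2^{-t}v^t,\qquad 0\le t\le K.$$

**Step 6: the output.** We have $\Phi_0x^{L+1}=w^{L+1}-\frac12(w^L-r^L)$. By (6) and (8), it follows that $E_3^\top\Phi_0x^{L+1}=\frac12|\delta^L|$. Choose $\mu=\eta'2^{-K}/(6\Gamma)$. Then (7) gives $q_0=\Gamma F(\xi)$. Moreover, $\lambda2^{-K}/(24L^2\Gamma)\le\mu\le\omega$, which gives the stated lower frame bound.

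Finally, the entries of $w^L$ are at most $6\lambda$ in modulus. So (7) yields $\|p'\|+\|q'\|\le C\lambda\sqrt N$, and the proof is complete. ∎

**Remark 3.5.** The factor $2^{-t}$ reconciles the expansive recursion (4) with the nonexpansive recursion (2). The single row containing $\mu$ leaves the states unchanged, but magnifies the result to full size at the output. A lower frame bound limits this magnification.

### 3.4. Extracting bits with small residual steps

Next, we carry out the bit extraction technique of [14], [15] within the recursion (4). We use the gate
$$\chi(t,a)=\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,\Big|t+\frac\epsilon2+\frac{\epsilon'a}4\Big|.$$
For $t\in\mathbb Z$ and $|a|\le2$, it equals $\frac a2\big(\operatorname{sign}(t+\frac12)-\operatorname{sign}(t-\frac12)\big)$. That is,
$$\chi(t,a)=a\,1_{t=0}.\tag{11}$$

**Lemma 3.6.** *There is an absolute constant $C_1$ with the following property. For every integer $J\ge1$, there exist $K\le C_1J$, $G\in\mathbb R^{D\times3}$, $M\in\mathbb R^{D\times D}$ and $g\in\mathbb R^D$, with $\|G\|,\|g\|\le1$ and $\|M\|\le1/16$, such that every $(\epsilon_0,\dots,\epsilon_{J-1})\in\{\pm1\}^J$ has a code $a\in[-1,1]$. This means that for each $0\le j<J$, the recursion $v^{t+1}=v^t+M|v^t|$ with $v^0=G(1,a,j)^\top$ satisfies*
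$$\epsilon_j\langle g,|v^K|\rangle\ge e^{-C_1J}.$$
*In addition, one may require either of the following:*

*(a) $D\le C_1$;*

*(b) $K=J/\tau+1$ and $D\le4(K+1)3^\tau$, where $\tau$ is any divisor of $J$ with $J\le27^\tau$.*

*Proof.* (a) Following Branicky [16], we iterate a map by a flow with two alternating phases:
$$\dot{\tilde a}=4\pi(\sin2\pi t)_+(\cos4\pi a-\tilde a),\qquad \dot a=4\pi(-\sin2\pi t)_+(\tilde a-a).$$
The square $\Omega=[-\frac32,\frac32]^2$ is forward invariant. In each half period one variable rests, while the distance of the other from its target shrinks by the factor $e^{-4}$. So on $\Omega$, the time-one map is within $1/4$ of $(a,\tilde a)\mapsto(\cos4\pi a,\cos4\pi a)$ in the maximum norm.

Write the vector field as $f_0(\sin2\pi t,a,\tilde a)$, where $f_0$ is Lipschitz on $[-1,1]\times[-2,2]^2$. By (F3), we can approximate $f_0$ there to within $\varepsilon$ by a combination $f_1$ of absolute values of affine functions. For an integer $\ell$, consider
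$$(a^{t+1},\tilde a^{t+1})=(a^t,\tilde a^t)+\ell^{-1}f_1\big(\sin(2\pi t/\ell),a^t,\tilde a^t\big).$$
By the discrete Grönwall inequality, the first $\ell$ iterates from any point of $\Omega$ stay within $C(\varepsilon+1/\ell)$ of the flow, provided that this is at most $1/4$. Here $C$ depends only on $f_0$. Fix a small $\varepsilon$ and a corresponding $f_1$. For all large $\ell$, the $\ell$-step map $\Theta$ is then continuous and within $1/2$ of $(\cos4\pi a,\cos4\pi a)$ on $\Omega$. In particular, $\Theta(\Omega)\subset\Omega$, and $|a^t|\le2$ for all $t$.

We now use a horseshoe argument [17]. Call a path in $\Omega$ *crossing* if its first coordinate takes both values $\pm\frac12$. For either sign $\epsilon$, a crossing path has a subpath on which $\epsilon a\in[\frac14,\frac12]$, with both ends of this interval attained. At these ends, $\cos4\pi a$ equals $-1$ and $1$. Hence $\Theta$ maps the subpath to a crossing path. We start with the path $a\mapsto(a,0)$, $|a|\le\frac12$, and repeat this $J$ times. We obtain a starting point $(a,0)$ for which $\epsilon_ja^{\ell j}\ge\frac14$ for all $0\le j<J$.

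To select the $j$th sign, let $o^0=0$ and $o^{t+1}=o^t+\ell^{-2}\chi(t-\ell j,a^t)$. By (11), $o^K=\ell^{-2}a^{\ell j}$ for $K=\ell J$. Put
$$\zeta^t=\big(1,\ \cos(2\pi t/\ell),\ \sin(2\pi t/\ell),\ a^t,\ \tilde a^t,\ t/\ell-j,\ o^t\big).$$
Then $\zeta^{t+1}=\zeta^t+\ell^{-1}B|G_0\zeta^t|$, for matrices $B,G_0$ whose sizes and norms are bounded independently of $\ell$. For the two rotating coordinates, this follows from $z=|z+1|-|1|$ on $[-1,1]$, since their increments are linear with coefficients $O(1/\ell)$. For $o^t$, it follows by moving one factor $\ell^{-1}$ inside the absolute values in $\chi$.

We include the linear forms $1$ and $1+o$ among the rows of $G_0$, so that $o^K$ is a linear function of $|G_0\zeta^K|$. The vectors $v^t=G_0\zeta^t$ follow the required recursion with $M=G_0B/\ell$. Fix $\ell$ so large that $\|M\|\le1/16$. The vector $v^0$ is linear in $(1,a,j)$. By positive homogeneity, normalizing $G$ and $g$ costs only a constant factor.

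(b) Let $\psi:[-1,1]\to[-1,1]$ be continuous and map each third of the interval affinely onto the whole. Nested intervals give an $a$ whose iterates satisfy $\epsilon_j\psi^j(a)\ge\frac13$ for $0\le j<J$. Each of $\psi^0,\dots,\psi^\tau$ is a linear combination, with coefficients $O(3^\tau)$, of the functions $|\cdot-z|$, where $z$ runs over the uniform grid of $3^\tau+1$ points in $[-1,1]$.

Put $a_t=\psi^{\tau t}(a)$. For $0\le t\le K$, let the vector $\zeta_t$ list:

- the numbers $1$, $j$ and $1+\psi^j(a)1_{j<\tau(t-1)}$;
- the numbers $a_t-z$, for all grid points $z$;
- the four arguments of the absolute values in $\chi\big(j-\tau(t-1)-i,\psi^i(a_{t-1})\big)$, for each $0\le i<\tau$ (replaced by zeros if $t=0$).

This vector has $3^\tau+4\tau+4\le4\cdot3^\tau$ entries, and $\zeta_0$ is linear in $(1,a,j)$. By (11), $\zeta_{t+1}=M_t|\zeta_t|$ for fixed matrices $M_t$ with $\|M_t\|\le C^\tau J\le(27C)^\tau$. Also, $\psi^j(a)$ is a difference of two entries of $|\zeta_K|$.

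Place the matrices $M_t/(16\|M_t\|)$ on the block subdiagonal of $M$, and start from $v^0=(\zeta_0,0,\dots,0)$. After $t$ steps, block $t$ is a positive multiple of $\zeta_t$ and all later blocks vanish. All normalizations together cost a factor of at most $e^{C\tau(K+1)}\le e^{3CJ}$. ∎

### 3.5. Shattering by ill-conditioned frames

**Assumption 2.** For a sufficiently large constant $C_0=C_0(\kappa)$,
$$C_0\le m\le\frac n2,\qquad N\ge2n,\qquad L,\beta\ge C_0,\qquad \lambda\le\frac1{C_0\sqrt N},\qquad 0\le\alpha\le\Big(\frac\lambda{NL}\Big)^{C_0}.$$

We put $L_*=L\log m$ if $L\le\sqrt m$, and $L_*=L$ otherwise.

**Proposition 3.7.** *Under Assumption 2, there are $d\ge cNn\min\{L_*,\log(1/\alpha)\}$ vectors $y_1,\dots,y_d$ with $\|A^+y_i\|\le\frac1{10}$ and the following property. For every $\epsilon\in\{\pm1\}^d$, some $\Phi\in\mathcal F_{\alpha,\beta}$ satisfies*
$$\|h_\Phi(y_i)-\epsilon_ie_0\|\le\tfrac1{10},\qquad i=1,\dots,d.$$

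*Proof.* Let $c_1$ be a small constant, chosen before $C_0$. If $L>\sqrt m$, apply Lemma 3.6(a) with $J=\lfloor c_1\min\{L,\log(1/\alpha)\}\rfloor$. Otherwise, apply Lemma 3.6(b) with
$$\tau=\lfloor\tfrac14\log_3m\rfloor,\qquad J=\tau\big\lfloor c_1\min\{L,\tau^{-1}\log(1/\alpha)\}\big\rfloor.$$
This is allowed, since $J\le c_1\tau\sqrt m\le27^\tau$. For large $C_0$, all the integer parts are positive, and in both cases
$$c\min\{L_*,\log(1/\alpha)\}\le J\le c_1\log(1/\alpha),\qquad K\le L/2-2,\qquad D\le4m^{3/4}.$$

Let $N_*=\lfloor N/50\rfloor$ and $n_*=\lfloor n/20\rfloor$. We use the $d=N_*n_*J$ integer inputs
$$\xi=(1,i,l,j),\qquad 1\le i\le N_*,\quad 1\le l\le n_*,\quad 0\le j<J.$$
Given signs $\epsilon_{ilj}$, let $a_{il}$ be a code of $(\epsilon_{ilj})_j$. The two wide layers in (4) retrieve this code as follows, where we ignore the norm constraints for the moment.

- $P\xi$ lists $1,i,j$ and $l-l'$ for $0\le l'\le n_*+1$. Thus $N_1=n_*+5$. Since $1_{l=l'}=\frac12(|l-l'+1|-2|l-l'|+|l-l'-1|)$, the number $a_{i'l}$ is a linear function of $|P\xi|$ for each fixed $i'$.
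- $Q|P\xi|$ lists $1$, $j$ and the four arguments in $\chi(i-i',a_{i'l})$, for each $1\le i'\le N_*$. Thus $N_2=4N_*+2$.
- $V$ forms $\sum_{i'}\chi(i-i',a_{i'l})=a_{il}$ and returns $v^0=G(1,a_{il},j)^\top$.

Only $Q$ depends on the signs. The three matrices have norms at most $CN^2$, uniformly in the signs, and $\|\xi\|\le CNL$. We divide them and the inputs by fixed factors of these orders, so as to meet the norm constraints. By homogeneity,
$$\epsilon_{ilj}F(\xi)\ge1/\Gamma,\qquad\text{where }\Gamma=CN^7Le^{C_1J}.$$

Condition (5) holds for large $C_0$, because $N'\le0.315N+21+1186D\le N/2$. Theorem 3.4 provides measurement vectors $y(\xi)$, which do not depend on the signs, and a frame $\Phi$. Its upper frame bound is at most $C_0\le\beta$. As $K\le C_1J$, its lower frame bound is at least
$$c\lambda^2L^{-6}N^{-14}e^{-4C_1J}\ge\Big(\frac\lambda{NL}\Big)^{15}e^{-4C_1J}\ge\alpha,$$
provided that $c_1\le1/(8C_1)$ and $C_0$ is large.

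Finally, $\sigma(\Gamma F(\xi)e_0)=\epsilon_{ilj}e_0$, and $\sigma$ is 1-Lipschitz. So both $\|h_\Phi(y(\xi))-\epsilon_{ilj}e_0\|$ and $\|A^+y(\xi)\|$ are at most $C\lambda\sqrt N\le C/C_0\le\frac1{10}$. ∎

### 3.6. Generalization error bounds

**Theorem 3.8.** *For all $N>n>m$, $L\ge1$, $\lambda>0$ and $0\le\alpha\le1\le\beta\le\infty$,*
$$\mathrm{GE}(\alpha,\beta)\le C\sqrt{\frac{Nn}s\,\min\Big\{L\log(NL),\ \log\frac{2L}\alpha\Big\}}.$$

*Proof.* Insert Propositions 3.2 and 3.3 into (F1). ∎

**Theorem 3.9.** *Let Assumption 2 hold, and put $d_*=Nn\min\{L_*,\log(1/\alpha)\}$. Then*
$$\mathrm{GE}(\alpha,\beta)\ge c\min\Big\{1,\sqrt{d_*/s}\Big\}.$$
*Moreover, let $s\le cd_*$, and consider any learning rule, which may return an arbitrary decoder $\hat h$. There is a distribution with $y=Ax$ for which $\mathbb E\,\mathcal L(\hat h)\ge0.4$, although $\mathcal L(h_\Phi)\le0.09$ for some $\Phi\in\mathcal F_{\alpha,\beta}$.*

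*Proof.* Take $y_1,\dots,y_d$ from Proposition 3.7, and let $h_\epsilon$ be a decoder realizing the sign vector $\epsilon$. Draw a uniform index $I$ and an independent uniform sign $\varsigma$. Set $x=A^+y_I+0.9\,\varsigma e_0$ and $y=Ax=y_I$. Then $\|x\|\le1$. As $A^+y\perp e_0$,
$$\|h(y)-x\|^2=\big(\|h(y)-A^+y\|^2+0.81\big)-1.8\,\varsigma\langle h(y),e_0\rangle.$$

Let $S_i$ be the sum of the signs of the training samples with index $i$. Put $\hat\epsilon_i=\operatorname{sign}S_i$, breaking ties by independent fair coins. Conditionally on the sampled indices, $\hat\epsilon$ is uniform, so it is independent of them. For $h=h_{\hat\epsilon}$, the term in parentheses therefore contributes zero to $\mathbb E[\mathcal L(h)-\hat{\mathcal L}(h)]$. The other term has true mean zero for every fixed $h$. Hence
$$\mathrm{GE}(\alpha,\beta)\ge\frac{1.8}s\sum_{i=1}^d\mathbb E\big[S_i\langle h_{\hat\epsilon}(y_i),e_0\rangle\big]\ge\frac{1.62\,d}s\,\mathbb E|S_1|.$$
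With $t=s/d$, we have $\mathbb ES_1^2=t$ and $\mathbb ES_1^4\le t+3t^2$. Hölder's inequality gives
$$\mathbb E|S_1|\ge t^{3/2}(t+3t^2)^{-1/2}\ge\tfrac12\min\{t,\sqrt t\},$$
which proves the first claim.

For the second, draw $\epsilon\in\{\pm1\}^d$ uniformly, and let $\mathcal D_\epsilon$ be the law of $(x,Ax)$ with $x=A^+y_I+0.9\,\epsilon_Ie_0$. Under this law, $\|h_\epsilon(y)-x\|\le0.3$. If $s\le d/2$, a fresh index is absent from the training set with probability at least $1/2$. Its sign is then independent of $\hat h$, so the conditional expected loss is at least $0.81$. Averaging over $\epsilon$ shows that some $\mathcal D_\epsilon$ has the required property. ∎

Combining the two theorems with the trivial bound $\mathrm{GE}\le4$, we obtain the following.

**Corollary 3.10.** *Under Assumption 2, $\mathrm{GE}(\alpha,\beta)$ is determined up to a factor $C\sqrt{\log(NL)}$ by*
$$\min\Big\{1,\sqrt{Nn\min\{L,\log(1/\alpha)\}/s}\Big\}.$$
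*It is determined up to constants in each of the following cases.*

1. *If $\alpha\ge e^{-L}$, then $\mathrm{GE}(\alpha,\beta)\asymp\min\{1,\sqrt{Nn\log(1/\alpha)/s}\}$.*
2. *If $L\le\sqrt m$ and $N\le m^{10}$, then $\mathrm{GE}(\alpha,\beta)\asymp\min\{1,\sqrt{Nn\min\{L\log N,\log(1/\alpha)\}/s}\}$. This includes $\alpha=0$.*

**Comparison with related work:** The bounds of [4] are derived under the standing assumption $\rho\|(\Phi^\top\Phi)^{-1}\|\|A\|<1$, which amounts to a fixed lower frame bound. Under it, Theorem 3.8 gives $\sqrt{\log L}$ in place of $\sqrt L$, with no dependence on $\beta$. Without it, Theorem 3.9 shows that no argument can improve on $\sqrt{NnL/s}$ over $\mathcal F_\beta$, even for a constant number of measurements. By case 2 of Corollary 3.10, an additional logarithm can then be necessary.

The results of [5]–[8] are upper bounds, and [18] treats ISTA and ADMM networks with norm-constrained weight matrices. We know of no earlier lower bound in terms of the conditioning of a learned frame.

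The closest lower bounds are those of [14], [15] for feedforward networks and of [19] for recurrent ones. They rely on freely chosen, expansive layers, whereas all layers of ADMM-DAD apply the same nonexpansive map. Kruglikov and Rypdal [20] observed, for a discontinuous planar map, that a piecewise affine contraction can conceal expanding dynamics. Theorem 3.4 produces such an effect within ADMM, and measures in terms of $\alpha$ how much of it reaches the decoder.

## 4. Conclusion and Future Work

In this paper, we determined how the frame bounds affect the generalization of ADMM-DAD. Up to logarithmic factors, each of the $Nn$ parameters can store $\min\{L,\log(1/\alpha)\}$ bits that are visible at the output, and no more. Invertibility of the frame operator alone therefore leaves the network with essentially the capacity of an unstructured deep network with $Nn$ weights. A quantitative lower frame bound removes almost the whole cost of depth. The trained frames reported in [4] have large lower frame bounds, which places them in the favourable regime.

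Our lower bounds are worst-case statements, and they use noiseless, finitely supported distributions. It would be interesting to know whether they persist under Gaussian measurement noise. We also leave open the remaining logarithmic factor outside the two cases of Corollary 3.10, as well as the exact rate when $\alpha$ is larger than Assumption 2 allows.
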